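# Bottleneck Rigidity Explains Axis Alignment in Optimal Poisson β-VAEs on Separable Sprites

Claude

*Autonomous unpublished manuscript*

## Abstract

A β-VAE trained on a moving sprite tends to devote one latent to each coordinate of its position. We prove an exact form of this at every $\beta>0$, for the population loss with a Poisson (softmax cross-entropy) decoder and at least as many latents as factors. The sprite is a product of Gaussian-blurred, compactly supported profiles, its coordinates are independent and range over bounded intervals, and the encoder is factorized but otherwise arbitrary. Every global minimizer assigns each retained coordinate to one latent, and no other latent depends on that coordinate. Several coordinates may share a latent, but not in the minimizers with the most active latents. No difference in scale between coordinates is needed. For the standard diagonal-Gaussian encoder, we find all minimizers on Gaussian blobs with Gaussian positions of unequal relative spread: they recover the retained coordinates up to order and sign. Both results persist approximately for near-optimal models, and the second gives a disentanglement guarantee that is non-monotonic in $\beta$. Finally, on bounded separable images and with arbitrary factorized encoders, any added $L_2$ penalty makes every exact split of the retained factors between latents suboptimal.

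## 1. Introduction

The β-VAE (Higgins et al., 2017) often separates generative factors without supervision, although independence alone cannot identify them (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). The simplest instance is a blob on a dark canvas. Burgess et al. (2018) observed that a β-VAE represents its position with two latents, and asked why learned axes align with the true ones.

Vu, Wan and Wei (2026) study why disentanglement scores peak and then vanish as $\beta$ grows. In a linear-Gaussian model they prove that latent information collapses for $\beta>1$. They restore it with an $L_2$ penalty of weight $\lambda$, which in their image experiments is added to a Bernoulli cross-entropy. Their linear objective is invariant under latent rotations, so it leaves two questions open. Why should the information that survives be disentangled? And does it matter which reconstruction loss protects it?

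We answer both for a class of nonlinear image models. Regard an image as a distribution over pixels and draw one pixel $A$ from it. A Poisson decoder is rewarded exactly for predicting $A$, so the β-VAE is an information bottleneck. For a separable sprite, this bottleneck is a product of one-factor problems. That fact alone does not align any latent axis, because mutual information is unchanged by scrambling the latent space. Our main result is a rigidity theorem: an optimal code for one bounded coordinate cannot be divided between two latents of a factorized encoder.

### Summary of Contributions

- **Exact axis alignment.** For separable sprites with bounded positions, every minimizer with a Poisson decoder and a factorized encoder partitions the retained factors among the latents (Theorem 3.3). For identical factors and equally many latents, any quadratic penalty on the per-latent KL makes the assignment one-to-one below the collapse threshold (Corollary 3.4).
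- **A solvable nonlinear β-VAE.** On Gaussian blobs with Gaussian positions of unequal relative spread, we determine all minimizers with diagonal-Gaussian encoders (Theorem 3.5).
- **Stability.** In both settings, near-optimal models have nearly the information matrix of a minimizer (Theorem 4.1). For two-factor Gaussian blobs at a small fixed tolerance, the guaranteed information gap rises and then falls with $\beta$ (Corollary 4.2).
- **The role of $\lambda$.** Among arbitrary factorized encoders on bounded separable images, an $L_2$ term or a Bernoulli decoder makes exact splitting suboptimal (Theorem 4.3). Our conclusions still hold approximately for these losses on dim images (Corollary 4.4).

## 2. Related Work

**Axis alignment in VAEs.** Linear VAEs with diagonal posteriors recover principal directions (Lucas et al., 2019), and Sikka et al. (2019) found non-monotonic inference error in a linear model. Rolínek et al. (2019) and Kumar & Poole (2020) relate diagonal posteriors to orthogonal decoder Jacobians through local approximations. Reizinger et al. (2022) establish this link as the decoder variance tends to zero. Allen (2024) derives disentanglement conditions assuming that two terms of a stationarity identity are separately diagonal. Simon et al. (2026) study identifiability within a class of generators with orthogonal Jacobians.

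To our knowledge, no earlier result determines the alignment of the global minimizers at finite $\beta$ for a nonlinear image model with unrestricted networks. Burgess et al. (2018) hypothesize that alignment comes from factors contributing unequally to reconstruction. Theorem 3.5 confirms this in one model, while Theorem 3.3 also covers equal contributions.

**The information bottleneck.** Lemma 3.1 assembles known ingredients. The bottleneck and its fixed-point equation are due to Tishby et al. (1999). Its relation to multinomial likelihoods and KL distortion appears in Slonim & Weiss (2002) and Banerjee et al. (2005). The tensorization argument goes back to Witsenhausen & Wyner (1975), and the threshold is the strong data-processing constant (Anantharam et al., 2013).

The optimal value in Theorem 3.5 is that of the Gaussian bottleneck (Chechik et al., 2005). We add uniqueness among nonlinear diagonal-Gaussian encoders, by an argument familiar from conditionally specified models (Arnold et al., 1999). Our main new tool is Lemma B.1. Its use through mixed differences is modeled on the proof of the Darmois–Skitovich theorem.

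## 3. Separable-Scene Framework

### 3.1 Generative Model and Encoders

Let $V=(V_1,\dots,V_s)$ have independent components with laws $P_j$ on Polish spaces, and write $P=\bigotimes_jP_j$. Pixels $a=(a_1,\dots,a_s)$ range over a product of Polish spaces with a σ-finite product measure $da$. A **separable scene** is an image $Y=y_V$ with
$$
y_v(a)=M\,w_v(a),\qquad w_v(a)=\prod_{j=1}^s w_j(a_j\mid v_j).
$$
The constant $M>0$ is the total intensity. Each profile $w_j(\cdot\mid v_j)$ is a strictly positive probability density that is jointly measurable, and is injective and $L^1$-continuous as a function of $v_j$. For an independent copy $V'$, we assume
$$
\mathbb E\,\mathrm{KL}(w_V\|w_{V'})<\infty. \tag{1}
$$

The latent $X\in\mathbb R^m$ has prior $p=\mathcal N(0,\mathbf I)$, and $m\ge s$ throughout. Since $Y$ determines $V$, we write the encoder as $q(\cdot\mid v)$. It is **mean-field** if $q=\bigotimes_i q_i(\cdot\mid v)$, and **standard** if each $q_i$ is also Gaussian. Dependence on $v$ is only required to be measurable. The rate is $R=\mathbb E\,\mathrm{KL}(q(\cdot\mid V)\|p)$. For a mean-field encoder it is a sum $\sum_iR_i$ over latents.

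Latent $i$ is **active** if $R_i>0$. Factor $j$ is **retained** if $I(X;V_j)>0$.

### 3.2 The Poisson Objective as a Bottleneck

The decoder is any measurable map $x\mapsto\hat y_x$ into nonnegative integrable images. We minimize
$$
\mathcal L_\beta=\mathbb E\,D(Y,\hat y_X)+\beta R,\qquad
D(y,\hat y)=\int\Big(y\log\frac{y}{\hat y}-y+\hat y\Big)da .
$$
Up to a constant, $D$ is the Poisson negative log-likelihood. When $\hat y$ has mass $M$, it is also the softmax cross-entropy.

Draw $A$ from $w_V$, independently of $X$ given $V$. By (1) and convexity, $I(V;A)<\infty$. Let $f_{x,j}$ be the density of $A_j$ given $X=x$. With $\gamma=M/\beta$, define
$$
G_j(U)=\gamma I(U;A_j)-I(U;V_j),\qquad g_j=\sup_UG_j(U),\qquad
\beta_j=M\sup_U\frac{I(U;A_j)}{I(U;V_j)} .
$$
The suprema run over Markov chains $U-V_j-A_j$, with $I(U;V_j)>0$ in the last one.

**Lemma 3.1 (Optimal Posteriors).** *For a separable scene, the minimum of $\mathcal L_\beta$ over all encoders and decoders is $\mathcal L_\beta^*=MI(V;A)-\beta\sum_jg_j$. It is attained by a mean-field encoder that gives each factor its own latent. Every minimizer has $X\sim p$, has $G_j(X)=g_j$ for all $j$, and satisfies, $p\otimes P$-almost everywhere,*
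$$
\frac{q(x\mid v)}{p(x)}=\prod_jL_j(x,v_j),\qquad
L_j(x,v_j)=\frac{\exp\{-\gamma\,\mathrm{KL}(w_j(\cdot\mid v_j)\|f_{x,j})\}}{Z_j(v_j)}>0. \tag{2}
$$
*Here $Z_j$ does not depend on $x$, and $L_j(x,\cdot)$ is the $P_j$-density of $V_j$ given $X=x$. Factor $j$ is retained if $\beta<\beta_j$ and is not retained if $\beta>\beta_j$.*

The proof is in Appendix A.

### 3.3 Axis Alignment with Mean-Field Encoders

Dropping the index $j$, call a factor **regular** if its support is an interval $[v_-,v_+]$ with $v_-<v_+$, its pixel coordinate is real, $w$ is jointly continuous, and the following hold. We write $Wu(v)=\int u(a)w(a\mid v)\,da$.

- **(R1)** $\sup_{v,v'}\mathrm{KL}(w(\cdot\mid v)\|w(\cdot\mid v'))<\infty$. For bounded measurable $u$, the function $Wu$ extends analytically to a neighborhood of $[v_-,v_+]$.
- **(R2)** For each $\delta>0$, $\ \sup_{v'\ge v+\delta}w(a\mid v)/w(a\mid v')\to0$ as $a\to+\infty$.
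- **(R3)** If $u$ is bounded and continuous, $u(a)\to0$ as $a\to+\infty$, and $Wu$ is constant, then $u=0$.

**Lemma 3.2 (Examples).** *For every law with support $[v_-,v_+]$, the following factors are regular.*

1. *Position: $w(a\mid v)=k(a-v)$, where $k$ is a compactly supported probability measure convolved with a Gaussian.*
2. *Log-linear modulation: $w(a\mid v)\propto h(a)e^{av}$, where $h$ is positive and continuous and $\int h(a)e^{av}da$ is finite on a neighborhood of $[v_-,v_+]$.*

*In the first case, $M\operatorname{Var}(V_j)/(\operatorname{Var}(V_j)+\operatorname{Var}(k))\le\beta_j\le M$.*

The first case includes Gaussian blobs and blurred rectangles at uniformly random positions. For a small sprite, collapse occurs near the total intensity $M$, which can be far above the threshold $1$ of the linear-Gaussian model.

**Theorem 3.3 (Exact Axis Alignment).** *Fix a separable scene, any $\beta>0$, and any mean-field minimizer of $\mathcal L_\beta$.*

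1. *For each regular factor $j$ there is a latent $i$ such that $(X_i,V_j)$ is independent of $(X_k)_{k\ne i}$. Thus $I(X_i;V_j)=I(X;V_j)$, and $I(X_k;V_j)=0$ for $k\neq i$.*
2. *If all factors are regular, the retained factors are partitioned into sets $S_1,\dots,S_m$, possibly empty, such that $q_i(\cdot\mid v)$ depends only on $v_{S_i}$. Moreover,*
$$
R=I(X;V)=\sum_{i,j}I(X_i;V_j). \tag{3}
$$
3. *If, in addition, the minimizer has the largest number of active latents among mean-field minimizers, then $|S_i|\le1$ for all $i$.*

*Proof sketch.* Change two latents, separately and together. Because the encoder is mean-field, the four resulting posteriors of a factor satisfy $L_0L_3\propto L_1L_2$. The fixed-point equation (2) transfers this relation to the four reconstructions. It follows that $L_1/L_0$ and $L_2/L_0$ are uncorrelated given any pixel.

A distant pixel confines the factor to the end of its range. There, two nonconstant analytic functions are strictly monotone, and hence correlated. So one of the two changes had no effect on the factor. The changes are independent, so the same latent must be ineffective almost surely. Appendix B gives the full proof.

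For a sprite in the plane, any minimizer with more than one active latent therefore has exactly two: one for horizontal position and one for vertical position. No rotation or nonlinear mixture of the coordinates is optimal. Regularity cannot simply be dropped, since for a round Gaussian blob with isotropic Gaussian position every rotated code is optimal too.

Shared latents cannot be excluded in part 2, because an arbitrary scalar channel can store a vector. In the symmetric case, any amount of convexity in the penalty removes them.

**Corollary 3.4 (One Latent per Factor).** *Suppose the factors are regular with the same law and profile, $m=s$, and $\beta<\beta_1$. For every $\eta>0$, the objective $\mathcal L_\beta+\eta\sum_iR_i^2$ has a mean-field minimizer. In every such minimizer, after a permutation, each $X_j$ is active and $q_j(\cdot\mid v)$ depends only on $v_j$.*

### 3.4 Closed-Form Optimum with Standard Encoders

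A **Gaussian-blob scene** has $V_j\sim\mathcal N(0,\tau_j^2)$ and $w_j(\cdot\mid v_j)=\mathcal N(v_j,\sigma_j^2)$, with pairwise distinct ratios $\sigma_j/\tau_j$.

**Theorem 3.5 (Standard β-VAE).** *For a Gaussian-blob scene, $\beta_j=M\tau_j^2/(\tau_j^2+\sigma_j^2)$. Set*
$$
t_j=\frac{\beta\sigma_j^2}{(M-\beta)\tau_j^2}\ \text{ if }\beta<\beta_j,\qquad t_j=1\ \text{ otherwise.}
$$
*Standard encoders attain $\mathcal L_\beta^*$. Up to permutations, signs and null sets, the only one that does is*
$$
X_j=\sqrt{1-t_j}\;V_j/\tau_j+\sqrt{t_j}\,N_j\quad(j\le s),\qquad X_i=N_i\quad(i>s),
$$
*where $N$ is standard Gaussian and independent of $V$.*

Linearity in the hidden factors and constant encoder variance are conclusions of the theorem. The competing encoders have arbitrary nonlinear means and variances.

## 4. Metric Stability and the Effect of λ

### 4.1 Near-Optimal Models

The **information matrix** has entries $I(X_i;V_j)$. For $m\ge2$, let $\mathrm{Gap}$ be the difference between the two largest entries of a column, averaged over columns. This is MIG (Chen et al., 2018) without its entropy normalization.

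At the minimizers of Theorem 3.3(2) and Theorem 3.5, $\mathrm{Gap}=I(X;V)/s$, and the partition score $I_m$ used by Vu et al. (2026) equals $I(X;V)$. These scores can therefore fall only through loss of information.

Call a model **$\varepsilon$-optimal** if $\mathcal L_\beta\le\mathcal L_\beta^*+\varepsilon M$.

**Theorem 4.1 (Stability).** *Consider either (i) a separable scene with regular factors and mean-field encoders, or (ii) a Gaussian-blob scene and standard encoders. For each $\delta>0$ there is $\varepsilon_0>0$ such that the information matrix of every $\varepsilon_0$-optimal model is entrywise within $\delta$ of that of a minimizer in the same class. The number $\varepsilon_0$ depends only on $\delta$, $\gamma$, $m$ and the law of $(V,A)$.*

**Corollary 4.2 (Rise and Fall).** *Take a Gaussian-blob scene with $s=2$ and $\varrho=\sigma_2\tau_1/(\sigma_1\tau_2)>1$. Let $\mathrm{Gap}_\varepsilon(\beta)$ be the infimum of $\mathrm{Gap}$ over $\varepsilon$-optimal standard models. Then*
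$$
\mathrm{Gap}_\varepsilon(\beta)=0\quad\text{if }\ \beta\le\min\{\beta_2,\ \varepsilon M/\log\varrho\}\ \text{ or }\ \beta\ge\beta_1 .
$$
*For each fixed $\beta<\beta_1$, $\ \mathrm{Gap}_\varepsilon(\beta)\to\frac14\log\frac1{t_1t_2}>0$ as $\varepsilon\to0$.*

The two ends fail for different reasons. At small $\beta$, an entangled code costs less than the tolerance. At large $\beta$, the information is gone.

### 4.2 Squared-Error and Bernoulli Terms

Let $y_{\max}=\sup_{v,a}y_v(a)$, and assume that all profiles are bounded. Consider replacing $D$ by one of
$$
D(y,\hat y)+\lambda\|y-\hat y\|_2^2\qquad(\lambda>0), \tag{4}
$$
$$
D(y,\hat y)+D(1-y,1-\hat y)+\lambda\|y-\hat y\|_2^2\qquad(\lambda\ge0,\ y_{\max}<1,\ \hat y\le 1). \tag{5}
$$
Up to a constant, (5) is the reconstruction loss of the λβ-VAE with a Bernoulli decoder.

Say that an encoder **splits** if factors and latents can be grouped as $V=(V',V'')$ and $X=(X',X'')$ so that $q=q'(\cdot\mid v')\otimes q''(\cdot\mid v'')$, with $I(X';V')>0$ and $I(X'';V'')>0$.

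**Theorem 4.3 (Exact Splitting Becomes Suboptimal).** *For every separable scene with bounded profiles and every $\beta>0$, under either (4) or (5), each model whose encoder splits has strictly larger loss than some mean-field model.*

By Lemma 3.1, separate latents cost nothing under the Poisson loss. Lowering $\beta$ and adding an $L_2$ term are thus different ways of restoring information: only the first keeps separate latents exactly optimal. The difference is small on dim images.

**Corollary 4.4 (The λβ-VAE on Dim Images).** *In either setting of Theorem 4.1, suppose $y_{\max}\le\frac12$. The conclusion of that theorem holds for every model within $\varepsilon M$ of the infimum over its class under (4) or (5), provided $\varepsilon+(2+\lambda)y_{\max}\le\varepsilon_0$.*

## 5. Conclusion

On the separable sprites studied here, an optimal Poisson β-VAE never spreads a coordinate over two latents. With bounded positions and mean-field encoders, the edge of the range fixes the axes even when the coordinates are interchangeable. With Gaussian blobs and standard encoders, unequal spreads fix them.

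The results concern population optima, and they require separable images of constant total intensity. They do not describe training dynamics, and the tolerance in Theorem 4.1 is not explicit. We also make no claim about standard encoders with uniform positions, since such encoders need not attain $\mathcal L_\beta^*$.

## Appendix A. Proof of Lemma 3.1

**Step 1: Reduction.** Let $f_x$ be the density of $A$ given $X=x$. If $\hat y_x=\hat M\hat f_x$ with $\hat f_x$ a probability density, then
$$
D(y_v,\hat y_x)=M\,\mathrm{KL}(w_v\|\hat f_x)+M\log(M/\hat M)-M+\hat M .
$$
We also have $\mathbb E\,\mathrm{KL}(w_V\|\hat f_X)=I(V;A\mid X)+\mathbb E\,\mathrm{KL}(f_X\|\hat f_X)$ and $R=I(X;V)+\mathrm{KL}(P_X\|p)$. With $G(X)=\gamma I(X;A)-I(X;V)$, these give
$$
\mathcal L_\beta\ \ge\ M\big(I(V;A)-I(X;A)\big)+\beta R\ \ge\ MI(V;A)-\beta G(X). \tag{6}
$$
For a finite loss, the first inequality is tight exactly when $\hat y_X=Mf_X$ a.s., and the second exactly when $X\sim p$. This holds for any prior on any standard Borel latent space.

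**Step 2: The suprema $g_j$ are attained.** Describe $U$ by the law $\pi$ of its posterior $\nu=P_{V_j\mid U}$. The admissible $\pi$ are those with mean $P_j$, and they form a weakly compact set. Let $I_\nu$ be the information across $w_j$ with input law $\nu$. Then
$$
I(V_j;A_j\mid U)=\int I_\nu\,d\pi,\qquad I(U;V_j)=\int\mathrm{KL}(\nu\|P_j)\,d\pi . \tag{7}
$$
Both integrands are nonnegative and weakly lower semicontinuous, so a maximizer of $G_j$ exists. Every $\pi$ is a Borel image of $\mathcal N(0,1)$, so we may take $U\sim\mathcal N(0,1)$. Using these channels independently, with any remaining latents drawn from the prior, gives the loss $\mathcal L_\beta^*$.

**Step 3: Tensorization.** By independence and the chain rule,
$$
I(X;V)=\sum_jI(X,V_{<j};V_j),\qquad I(X;A)=\sum_jI(X,A_{<j};A_j).
$$
Since $A_{<j}$ is independent of $A_j$ given $(X,V_{<j})$,
$$
G(X)=\sum_jG_j(X,V_{<j})-\gamma\sum_jI(V_{<j};A_j\mid X,A_{<j})\le\sum_jg_j . \tag{8}
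$$
Together with (6), this proves the formula for $\mathcal L_\beta^*$.

**Step 4: The decoder factorizes.** At a minimizer, (8) is tight for every ordering of the factors. Placing $j$ first gives $G_j(X)=g_j$. Placing $j$ last shows that $A_j$ and $V_{-j}$ are independent given $(X,A_{-j})$. Also, $A_j$ and $A_{-j}$ are independent given $(X,V_{-j})$. Hence, for each Borel set $B$,
$$
\Pr(A_j\in B\mid X,V_{-j})=\Pr(A_j\in B\mid X,A_{-j})\quad\text{a.s.}
$$
The profiles are positive, so the law of $(V_{-j},A_{-j})$ given $X=x$ is equivalent to a product measure. By Fubini's theorem, both sides depend on $x$ alone. Thus $f_x=\bigotimes_jf_{x,j}$.

**Step 5: The posterior factorizes.** Put $d_j(v_j,x)=\mathrm{KL}(w_j(\cdot\mid v_j)\|f_{x,j})$ and $d=\sum_jd_j$. By (1) and convexity, $d$ is $p\otimes P$-integrable.

For a fixed prior and decoder, the Gibbs variational principle says that $\gamma\,\mathbb E d+R$ has minimum $-\mathbb E\log Z(V)$, where $Z(v)=\int e^{-\gamma d(v,x)}p(dx)$. The only minimizing encoder is $q/p=e^{-\gamma d}/Z$. Since $G_j(X)=g_j$, the same principle applies to the one-factor problem and gives $L_j=e^{-\gamma d_j}/Z_j$, with $Z_j=\int e^{-\gamma d_j}dp$.

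It remains to show that $Z$ equals $Z'=\prod_jZ_j$. The function $Z'$ belongs to the model with prior $p^{\otimes s}$ and decoder $M\bigotimes_jf_{x^{(j)},j}$, whose loss is also $\mathcal L_\beta^*$. Add a fair coin to the prior to choose between the two models. The resulting optimal loss is $-\beta\,\mathbb E\log\frac{Z+Z'}2$. By (6) and (8), this is at least $\mathcal L_\beta^*$. Strict convexity of $-\log$ forces $Z=Z'$ a.s., which proves (2).

**Step 6: Thresholds.** If $\beta<\beta_j$, then $G_j(X)=g_j>0$, so $j$ is retained. If $\beta>\beta_j$, every informative $U$ has $G_j(U)<0$, while $g_j\ge0$. ∎

## Appendix B. Proof of Theorem 3.3

### B.1 A Rigidity Lemma

Fix a regular factor with law $P$, a number $\gamma>0$, and a positive measurable function $Z$. Call a $P$-density $L$ a **fixed point** if, almost everywhere,
$$
L(v)=\frac{\exp\{-\gamma\,\mathrm{KL}(w(\cdot\mid v)\|f_L)\}}{Z(v)},\qquad f_L(a)=\int w(a\mid v)L(v)\,P(dv).
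$$

**Lemma B.1.** *If four fixed points satisfy $L_0L_3=\kappa L_1L_2$ a.e. for a constant $\kappa$, then $L_1=L_0$ or $L_2=L_0$ a.e.*

*Proof.* By (R1) and convexity, the four divergences are uniformly bounded. Hence $r_k=L_k/L_0$ is bounded above and away from zero. Let $\mathbb E_a$ denote expectation under
$$
\rho_a(dv)\propto w(a\mid v)L_0(v)P(dv).
$$
The function $u_k(a)=\log(f_{L_k}/f_{L_0})(a)=\log\mathbb E_ar_k$ is bounded and continuous. Dividing two fixed-point equations gives
$$
r_k=\exp(\gamma Wu_k)\quad\text{a.e.}
$$
We use these analytic versions. Since $P$ has full support, $r_3=\kappa r_1r_2$ everywhere.

Every nondegenerate interval $[b,c]\subset[v_-,v_+]$ has positive mass under $L_0P$. So (R2) gives, for each $\delta>0$,
$$
\rho_a([v_-,b-\delta])=o\big(\rho_a([b,c])\big)\qquad(a\to+\infty). \tag{9}
$$
In particular, $\rho_a$ converges to the point mass at $v_+$. Therefore
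$$
u=u_3-u_1-u_2-\log\kappa=\log\frac{\mathbb E_a[r_1r_2]}{\mathbb E_ar_1\;\mathbb E_ar_2}
$$
is bounded and continuous, and tends to $0$ at $+\infty$. Moreover, $\gamma Wu=(1-\gamma)\log\kappa$ is constant. By (R3), $u=0$. That is, for every $a$,
$$
\iint F\,d\rho_a\,d\rho_a=0,\qquad F(v,v')=\big(r_1(v)-r_1(v')\big)\big(r_2(v)-r_2(v')\big).
$$

Suppose that neither $r_1$ nor $r_2$ is constant. By analyticity, both are strictly monotone on some interval $[v_+-4\delta,v_+]$, so $F$ does not change sign on its square. Put $J=[v_+-3\delta,v_+-2\delta]$ and $J'=[v_+-\delta,v_+]$. On $J\times J'$ we have $|F|\ge c_0$ for some $c_0>0$. Hence
$$
\Big|\iint F\,d\rho_a\,d\rho_a\Big|\ \ge\ c_0\,\rho_a(J)\rho_a(J')-2\|F\|_\infty\,\rho_a([v_-,v_+-4\delta]).
$$
Since $\rho_a(J')\to1$, (9) makes this positive for large $a$, a contradiction. So $r_1$ or $r_2$ is constant. The constant is $1$ because the $L_k$ are probability densities. ∎

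### B.2 Proof of Theorem 3.3

By Lemma 3.1, a mean-field minimizer is a minimizer among all encoders. So (2) holds, and $L_j(x,\cdot)$ is a fixed point for a.e. $x$. The mean-field property gives a second factorization, $q(x\mid v)/p(x)=\prod_i\ell_i(x_i,v)$, with $\ell_i>0$ a.e.

*Part 1.* Draw $\xi,\xi'$ independently from $p$. Let $\xi^i$ be $\xi$ with coordinate $i$ taken from $\xi'$. For $k\ne i$, let $\xi^{ik}$ have both coordinates replaced. Each of these points has law $p$. Almost surely, for $P$-a.e. $v$,
$$
\prod_l\frac{L_l(\xi^i,v_l)}{L_l(\xi,v_l)}=\frac{\ell_i(\xi_i',v)}{\ell_i(\xi_i,v)},\qquad
\prod_l\frac{L_l(\xi,v_l)\,L_l(\xi^{ik},v_l)}{L_l(\xi^i,v_l)\,L_l(\xi^k,v_l)}=1. \tag{10}
$$
Since $P$ is a product measure, each term of the second product is a.e. constant in $v_l$.

Fix a regular factor $j$, and let $B_i$ be the event that $L_j(\xi^i,\cdot)\ne L_j(\xi,\cdot)$ in $L^1(P_j)$. Lemma B.1 gives $\Pr(B_i\cap B_k)=0$.

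Two probability densities with a constant ratio are equal. So, by the first identity in (10), $B_i$ occurs exactly when $\ell_i(\xi_i',v)/\ell_i(\xi_i,v)$ is not a.e. a function of $v_{-j}$. Up to a null set, $B_i$ is thus determined by $(\xi_i,\xi_i')$. It follows that $B_i$ and $B_k$ are independent, and
$$
\Pr(B_i)\Pr(B_k)=0\qquad(i\ne k).
$$
At most one index $i$ has $\Pr(B_i)>0$. Resampling any other coordinate leaves $L_j$ unchanged a.s., so $L_j(x,\cdot)$ is a.e. a function of $x_i$. As $X\sim p$ has independent coordinates, part 1 follows.

*Part 2.* Place each retained factor in the set $S_i$ of its latent. The other factors have $L_j=1$. By (2), the law of $(X,V)$ is the product of their priors and the probability measures
$$
p(dx_i)\prod_{j\in S_i}L_j(x_i,v_j)P_j(dv_j),\qquad i=1,\dots,m.
$$
This gives both the dependence claim and (3).

*Part 3.* Suppose some $S_i$ has two elements. Give each retained factor $j$ its own latent, through the channel from $V_j$ to the latent that carried it. That channel attains $g_j$. Since $m\ge s$, we obtain a minimizer with more active latents. ∎

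### B.3 Proof of Lemma 3.2

*Position.* Let the unblurred profile be supported in $[-T,T]$, and let the blur have variance $\sigma^2$. Then
$$
\big|(\log k)'(z)+z/\sigma^2\big|\le T/\sigma^2 .
$$
This gives the KL bound in (R1) and the limit in (R2). Gaussian convolution makes $Wu$ entire.

For (R3), analyticity makes $Wu$ constant on all of $\mathbb R$. Its limit at $+\infty$ is zero, so $Wu=0$. The distribution $\hat u$ is then supported on the real zeros of $\hat k$, which are isolated. Given such a zero $\theta$, choose a Schwartz function $\psi$ such that $\hat\psi=1$ near $\theta$ and the support of $\hat\psi$ contains no other zero. The Fourier transform of $u*\psi$ is supported at $\theta$, so $u*\psi$ is a polynomial times $e^{\mathrm i\theta a}$. It tends to $0$ at $+\infty$, so it vanishes. Hence $\hat u=0$.

*Log-linear modulation.* (R1) follows from analyticity of Laplace transforms. (R2) follows from the factor $e^{a(v-v')}$ in the likelihood ratio. If $Wu=c$, uniqueness of Laplace transforms gives $u=c$, and the limit at $+\infty$ gives $c=0$.

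*Thresholds.* Data processing gives $\beta_j\le M$. For the lower bound, take $U=\pm1$ with probabilities $\frac12(1\pm t(V_j-\mathbb EV_j))$. As $t\to0$,
$$
\frac{I(U;A_j)}{I(U;V_j)}\to\frac{\operatorname{Var}\mathbb E[V_j\mid A_j]}{\operatorname{Var}V_j}\ge\operatorname{Corr}(V_j,A_j)^2=\frac{\operatorname{Var}V_j}{\operatorname{Var}V_j+\operatorname{Var}k}.\qquad∎
$$

### B.4 Proof of Corollary 3.4

Let $\Delta(r)=\min\{MI(V_1;A_1\mid U):I(U;V_1)\le r\}$. By (7), the minimum is attained and $\Delta$ is convex. It is continuous on $[0,\infty)$, since $\Delta(0)-Mr\le\Delta(r)\le\Delta(0)$.

Let $r_*$ minimize $\Delta(r)+\beta r+\eta r^2$. Since $\beta<\beta_1$, the right derivative of $\Delta$ at $0$ is less than $-\beta$. Hence $r_*>0$. Put $\beta'=\beta+2\eta r_*$. By convexity, $r_*$ also minimizes $\Delta(r)+\beta'r$, so $\mathcal L_{\beta'}^*=s(\Delta(r_*)+\beta'r_*)$. Now
$$
\mathcal L_\beta+\eta\sum_iR_i^2=\mathcal L_{\beta'}+\eta\sum_i(R_i-r_*)^2-s\eta r_*^2\ \ge\ \mathcal L_{\beta'}^*-s\eta r_*^2 .
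$$
The product of $s$ channels attaining $\Delta(r_*)$ meets this bound. So every minimizer also minimizes $\mathcal L_{\beta'}$ and has $R_i=r_*>0$ for all $i$. In Theorem 3.3, all $s$ sets $S_i$ are then nonempty, and hence are singletons. ∎

## Appendix C. Proof of Theorem 3.5

Rescale so that $\tau_j=1$, and write $\sigma_j$ for $\sigma_j/\tau_j$. We use the entropy power inequality with its equality case (see Carlen & Soffer, 1991). If $\zeta$ has finite variance and finite entropy, and $N\sim\mathcal N(0,1)$ is independent of it, then
$$
e^{2h(\zeta+\sigma N)}\ge e^{2h(\zeta)}+2\pi e\sigma^2,
$$
with equality for $\sigma>0$ only if $\zeta$ is Gaussian.

**One factor.** Suppose $I(U;V_j)<\infty$, and let $T(u)=e^{2h(V_j\mid U=u)}/(2\pi e)$. Applying the inequality to each posterior gives
$$
G_j(U)\le\mathbb E\,\Psi(T(U)),\qquad\Psi(t)=\tfrac12\log t-\tfrac\gamma2\log\frac{t+\sigma_j^2}{1+\sigma_j^2}.
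$$
The function $\Psi$ is strictly concave in $\log t$, and $\mathbb E\log T=-2I(U;V_j)\le0$. Differentiation shows that its unique maximizer on $(0,1]$ is $t_j$. By Jensen's inequality, $G_j(U)\le\Psi(t_j)$. Equality requires almost every posterior to be Gaussian with variance $t_j$.

The channel in the theorem attains this bound. Also $\Psi(t_j)>0$ exactly when $t_j<1$, which identifies $\beta_j$.

**Uniqueness.** By Lemma 3.1, at any minimizer the law of $V$ given $X=x$ is $\mathcal N(c(x),\mathbf T)$ for some function $c$, where $\mathbf T=\operatorname{diag}(t_j)$. For a standard encoder with means $\mu_i(v)$ and precisions $\theta_i(v)$, Bayes' rule gives
$$
\sum_i\Big(\theta_i(v)\mu_i(v)\,x_i-\tfrac12\theta_i(v)\,x_i^2\Big)+b(v)=c(x)^\top\mathbf T^{-1}v+e(x)
$$
almost everywhere, for some functions $b$ and $e$.

Choose $2m+1$ points $x$ at which this holds for a.e. $v$ and whose vectors $(1,x_1,\dots,x_m,x_1^2,\dots,x_m^2)$ are linearly independent. This is possible because a set of full measure lies in no quadric. Solving the linear system shows that $\theta_i$ and $\theta_i\mu_i$ are a.e. affine in $v$. A positive affine function on $\mathbb R^s$ is constant. Hence $X=BV+b_0+\Sigma^{1/2}N$ with $\Sigma$ diagonal.

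Since $X\sim p$, we have $b_0=0$ and $BB^\top=\mathbf I-\Sigma$. So the rows of $B$ are orthogonal. The posterior covariance gives $B^\top B=\mathbf I-\mathbf T$. The nonzero rows are therefore an orthogonal eigenbasis of the range of $\mathbf I-\mathbf T$, with squared lengths equal to their eigenvalues. The nonzero eigenvalues $1-t_j$ are distinct, so these rows are $\pm\sqrt{1-t_j}\,e_j^\top$. ∎

## Appendix D. Proof of Theorem 4.1

Take models with $\mathcal L_\beta\to\mathcal L_\beta^*$, latents $X^n$ and rates $R^n$. It suffices to find a subsequence whose information matrices converge to that of a minimizer. By (6), the rates are bounded and $G(X^n)\to\sum_jg_j$.

### D.1 Continuity

For a quantization $[A]$ of $A$ into finitely many cells,
$$
0\le I(X;A)-I(X;[A])\le I(V;A)-I(V;[A]).
$$
The right side can be made arbitrarily small, independently of the encoder. For a fixed number of cells, $H([A])$ and $H([A]\mid X)$ are uniformly continuous in the total variation of the joint law, whatever the space of $X$ (the classical case of Alicki & Fannes, 2004). So there is a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that any two encoders satisfy
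$$
\|P_{X,A}-P_{\bar X,A}\|_1\le t\ \Longrightarrow\ |I(X;A)-I(\bar X;A)|\le\omega(t). \tag{11}
$$

### D.2 Compactness for Mean-Field Encoders

Given $t>0$, choose a finite quantization $[V]$ with $\mathbb E\|w_V-\bar w_V\|_1\le t$, where a bar denotes averaging over the cell of $V$. Let $\bar X^n$ be the output of the averaged encoder $\bar q^n$. Then
$$
P_{\bar X^n,A}=\mathbb E[\bar q^n_V\otimes w_V]=\mathbb E[q^n_V\otimes\bar w_V],
$$
which is within $t$ of $P_{X^n,A}$. Since $G(\bar X^n)\le\sum_jg_j$, (11) gives
$$
\mathbb E\,\mathrm{KL}(q^n_V\|\bar q^n_V)=I(X^n;V)-I(\bar X^n;V)\le\gamma\,\omega(t)+o(1).
$$

Let $\zeta_i^n\in L^1(P)$ be the random posterior density of $V$ given $X_i^n$. Its expected distance to its cell average is $\mathbb E\|q^n_{i,V}-\bar q^n_{i,V}\|_1$. By Pinsker's inequality, this is at most $\sqrt{2\gamma\omega(t)}+o(1)$. Cellwise constant densities form a compact set, and $t$ is arbitrary. So the laws of $\zeta_i^n$ are tight in $L^1(P)$.

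By the theorems of Prokhorov and Skorokhod, along a subsequence there are Borel maps $z_i^n:\mathbb R\to L^1(P)$ that have these laws under $\mathcal N(0,1)$ and converge a.e. to maps $z_i$. Replace $q_i^n$ by the encoder $z_i^n(x_i)(v)\,p(dx_i)$. The tuple $(\zeta_i^n)_i$ is sufficient for $V$, and its joint law with $V$ is unchanged. So $I(X^n;A)$, $I(X_i^n;V)$ and the information matrix are unchanged.

By dominated convergence, these encoders converge in mean total variation to the mean-field encoder $\bigotimes_iz_i(x_i)(v)\,p(dx_i)$. By lower semicontinuity, its rate satisfies
$$
R=\sum_iI(X_i;V)\le\liminf R^n .
$$
By (11), $I(X^n;A)\to I(X;A)$. Hence, by (6), the limit with decoder $Mf_x$ is a minimizer, and $R^n\to R$.

### D.3 Compactness for Standard Encoders

Bounded rates make the laws of $(V,\mu^n(V),\log\Sigma^n(V))$ tight, where $\Sigma^n$ is the diagonal encoder covariance. Pass to a weak limit $(V,\mu,\log\Sigma)$ and set $X=\mu+\Sigma^{1/2}N$. A Skorokhod coupling shows that $P_{X^n,A}\to P_{X,A}$ in total variation and that $P_{X^n,V}\to P_{X,V}$ weakly.

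Let $R$ be the rate of the encoder $P_{X\mid V}$. Fatou's lemma gives
$$
\liminf R^n\ge\mathbb E\,\mathrm{KL}(\mathcal N(\mu,\Sigma)\|p)=R+I(X;\mu,\Sigma\mid V).
$$
Since $\mathcal L_\beta^*$ is the minimum over all encoders, (6) and (11) force the last term to vanish. Hence $P_{X\mid V}=\mathcal N(\mu,\Sigma)$ a.s. The limit is a standard minimizer, and $R^n\to R$.

### D.4 Convergence of the Information Matrix

In both cases, lower semicontinuity gives $\liminf I(X_i^n;V_j)\ge I(X_i;V_j)$ for each entry. The limit satisfies (3), by Theorem 3.3 or Theorem 3.5. Since the factors are independent,
$$
\sum_{i,j}I(X_i^n;V_j)\le\sum_iI(X_i^n;V)\le R^n\ \longrightarrow\ R=\sum_{i,j}I(X_i;V_j).
$$
So every entry converges. ∎

### D.5 Proofs of Corollaries 4.2 and 4.4

*Corollary 4.2.* For $\beta\ge\beta_1$, the collapsed model is optimal. For $\beta\le\beta_2$, let $Q$ be rotation by $45^\circ$ and take
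$$
(X_1,X_2)^\top=\sqrt{1-t_1}\;Q\,(V_1/\tau_1,V_2/\tau_2)^\top+\sqrt{t_1}\,(N_1,N_2)^\top,
$$
with the other latents inactive. This encoder is standard and has $\mathrm{Gap}=0$. Since $t_1\le t_2$, its best reconstruction loss is no larger than that of the minimizer. Its rate is larger by $\frac12\log(t_2/t_1)=\log\varrho$. It is therefore $\varepsilon$-optimal when $\beta\log\varrho\le\varepsilon M$. The limit as $\varepsilon\to0$ follows from Theorems 3.5 and 4.1. ∎

*Corollary 4.4.* The added terms are nonnegative. For $\hat y\le\frac12$, we have $D(1-y,1-\hat y)\le2\|y-\hat y\|_2^2$. At a minimizer of $\mathcal L_\beta$ the decoder is a conditional mean, so $\hat y\le y_{\max}$ and
$$
\mathbb E\|Y-\hat y_X\|_2^2\le\mathbb E\|Y\|_2^2\le My_{\max}.
$$
The modified infimum is thus at most $\mathcal L_\beta^*+(2+\lambda)My_{\max}$. Every model in the statement is therefore $\varepsilon_0$-optimal for $\mathcal L_\beta$. ∎

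## Appendix E. Proof of Theorem 4.3

Suppose that a model splits and that no mean-field model has smaller loss. Its loss is finite, since that of the collapsed model is. A measure isomorphism from $(\mathbb R^m,p)$ to $(\mathbb R,\mathcal N(0,1))$ turns any encoder of finite rate into a mean-field encoder with the same loss. So the model is optimal among all encoders.

Both losses are pixelwise Bregman divergences, so the decoder is the conditional mean. Because the encoder splits, this is
$$
\hat y_x=M\,f'_{x'}\otimes f''_{x''},
$$
where $f'_{x'}$ and $f''_{x''}$ are the conditional pixel densities of the two groups. Write $w_v=w'_{v'}\otimes w''_{v''}$ in the same way.

By the Gibbs principle, the log-density of $q(\cdot\mid v)$ with respect to $P_X$ is $-1/\beta$ times the reconstruction loss, plus a function of $x$ and a function of $v$. It is finite $P_X\otimes P$-a.e., by (1) and boundedness. Since the encoder splits, this log-density is a function of $(x',v')$ plus a function of $(x'',v'')$. So is $D(y_v,\hat y_x)$.

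Expand the square, and in (5) also expand $\log(1-\hat y)$. Apart from functions of $x$ alone or $v$ alone, the rest of the loss is $-K(x,v)$, where
$$
K(x,v)=\sum_{k\ge1}c_kM^{k+1}\big\langle w'_{v'},(f'_{x'})^k\big\rangle\big\langle w''_{v''},(f''_{x''})^k\big\rangle .
$$
For (4), $c_1=2\lambda$ and the other coefficients vanish. For (5), $c_1=1+2\lambda$ and $c_k=1/k$ for $k\ge2$. In both cases $c_1>0$, and the series is bounded by $M\sum_kc_ky_{\max}^k<\infty$.

Thus $K$ is a.e. a sum of functions that each omit one of $x',x'',v',v''$. Its mixed difference in all four variables vanishes. With tildes denoting independent copies,
$$
\sum_kc_kM^{k+1}\big\langle w'_{v'}-w'_{\tilde v'},\,(f'_{x'})^k-(f'_{\tilde x'})^k\big\rangle\big\langle w''_{v''}-w''_{\tilde v''},\,(f''_{x''})^k-(f''_{\tilde x''})^k\big\rangle=0
$$
almost everywhere under the product of the eight marginal laws.

The posteriors are absolutely continuous with respect to the priors. We may therefore integrate $v'$ against its posterior given $x'$, and likewise for the other three pairs. This replaces each $w$ by the corresponding $f$. Every inner product becomes nonnegative, because $t\mapsto t^k$ is increasing on $[0,\infty)$. The term $k=1$ gives
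$$
\|f'_{x'}-f'_{\tilde x'}\|_2^2\;\|f''_{x''}-f''_{\tilde x''}\|_2^2=0\quad\text{a.s.}
$$
The two factors are independent, so one of them vanishes a.s., say the first. Then $\hat y_x$ does not depend on $x'$, and the Gibbs formula makes $V$ independent of $X'$ given $X''$. Since $(X',V')$ is independent of $X''$, we obtain $I(X';V')=0$. This contradicts the definition of splitting. ∎
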